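\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{1_{\{#1\}}}

\title{The optimal order of congestion under stock-driven\\
admission control in queueing-inventory systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider the lost-sales queueing-inventory system of Otten and Daduna, with two
Poisson demand classes and a common exponential service rate. Ordinary customers are
admitted with a probability that depends on the stock. We ask how short the queue can be
kept if at most a fraction $\eps$ of the service capacity may be lost. Suppose that
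priority demand is below capacity, total demand is above it, and the supplier is at least
as fast as the server. Over all base stock levels and all rules that observe the stock
history, but neither the queue nor the individual admissions, the least mean queue length
is of exact order $\sqrt{\eps^{-1}\log\eps^{-1}}$ as $\eps\to0$. The lower bound holds
for every exponential server whose arrival intensity and availability are controlled
from its departure epochs. The upper bound is attained by a counter with
$O(\log\eps^{-1})$ states. In contrast, every ergodic system under the one-threshold rule
of Otten and Daduna has mean queue length at least $1/(20\eps)$ for $\eps\le1/20$,
whatever its parameters.
\end{abstract}

\noindent\emph{MSC 2020 Subject Classification:} 60K25; 90B05; 90B22; 93E20

\noindent\emph{Keywords:} queueing-inventory systems, admission control, partial
observation, heavy traffic

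\section{Introduction}

This article concerns a server that uses up one item of stock for each customer. Otten
and Daduna \cite{OD} studied such a system with two customer classes. Priority customers
enter whenever stock is available. Ordinary customers enter with a reduced probability
once the stock is at or below a threshold. Otten and Daduna proved ergodicity when total
demand is below the service capacity.

Admission control matters most when demand exceeds capacity. The aim is then to keep the
server almost always working while the queue stays short. The rule in \cite{OD} has to do
this without reading the queue length. This raises the question of how well a queue can
be controlled through the stock alone.

The known product forms suggest that the stock is useless for this purpose. Under a
constant admission probability, queue and stock are independent in equilibrium. Losing
at most a fraction $\eps$ of the capacity then costs a mean queue length of order
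$1/\eps$. We show that the threshold rule improves on this by at most a constant factor.
Other rules do much better. If priority demand is below capacity, total demand is above
it, and the supplier is at least as fast as the server, then the best rule based on the
stock history has mean queue length of order
\[
\Phi(\eps):=\sqrt{\frac{\log(1/\eps)}{\eps}} .
\]
The rule that attains this order \emph{reduces} admissions when it first suspects that
the queue is empty. This makes an empty queue visible in the stock movements. The queue
is refilled only after the suspicion has been confirmed.

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} sets up the
model. Section~\ref{sec:main} contains the main theorem and the proofs of both bounds.
Threshold rules are treated in Section~\ref{sec:thr}, and Section~\ref{sec:concl} lists
what remains open.

\section{Related literature and own contributions}\label{sec:lit}

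\textit{Literature on queueing-inventory systems} is surveyed by Krishnamoorthy, Shajin
and Narayanan \cite{KSN}. Independence of queue and stock under lost sales was found by
Schwarz and coauthors \cite{SSD} and extended to general environments by Krenzler and
Daduna \cite{KD}. Ha \cite{Ha} proved that rationing by stock thresholds is optimal in a
make-to-stock model where demand is filled at once. A randomised version is studied by
Liu, Feng and Wong \cite{LFW}. Otten and Daduna \cite{OD} combine it with positive
service times and derive a stability condition and partial balance relations.

The closest other model is that of Leskel\"a \cite{Les}. There the input rate of a tandem
queue is a function of the second queue, which plays the role of our outstanding orders.
Leskel\"a studies stability, and Leskel\"a and Resing \cite{LeR} compute performance
measures numerically.

\textit{Literature on information in admission control} includes the work of Spencer,
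Sudan and Xu \cite{SSX}. They show that the optimal heavy-traffic queue length is
logarithmic when the queue is observed, and bounded when enough of the future is known.
Delayed observations are treated by Kuri and Kumar \cite{KK}. Controllers that use memory
in place of observations of the state are treated by Lin and Ross \cite{LiR} and by
Hassin and Ravner \cite{HR}.

Square-root trade-offs are known for fully observed queues with a strictly convex cost or
a strictly concave reward; see Berry and Gallager \cite{BG} and Qu and Varma \cite{QV}.
The order $\Phi(\eps)$ appears in \cite{QV} for a restricted class of policies. In those
models the cause is the curvature of the objective. Our objective is linear, and the cause
is missing information.

\textit{The information carried by departures} has been studied since Burke \cite{Bur}:
in a stationary $M/M/1$ queue, past departures are independent of the present queue
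length. Anantharam and Verd\'u \cite{AV} showed that feeding the departure times back to
the sender does not increase the communication capacity of an exponential server. Rolski
\cite{Rol} proved that modulating the arrival rate by an independent stationary process
cannot lower the mean waiting time. To our knowledge, the least congestion attainable
with feedback from departures alone has not been determined before.

\medskip\noindent\textbf{The contributions} of this article are three.
\begin{itemize}
\item For small $\eps$, every exponential server that is controlled from its departure
epochs and loses at most a fraction $\eps$ of its capacity has mean queue length at least
$\Phi(\eps)/25$ (Theorem~\ref{thm:lower}).
\item In the overloaded model of \cite{OD}, under condition \eqref{eq:regime} below, an
explicit stock-driven rule matches this bound up to a constant factor
(Theorems~\ref{thm:main} and~\ref{thm:upper}).
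\item The one-threshold rule of \cite{OD} cannot beat the order $1/\eps$, uniformly in all
parameters (Theorem~\ref{thm:thr}).
\end{itemize}
Several tools are borrowed. Likelihood ratios of a departure process with respect to a
Poisson process are used for timing channels by Sundaresan and Verd\'u \cite{SV}. Our
counter is a variant of Page's cumulative sum test \cite{Pag}. Lyapunov functions that add
a function of the second coordinate to the queue length appear in \cite{Les} and
\cite{OD}.

\medskip\noindent\textbf{Notations and conventions.}
Logarithms are natural, $x^+=\max(x,0)$, and an empty sum is zero. The generator of the
Markov process under discussion is written $\Q$. For an ergodic process, symbols without
a time argument denote random variables with the stationary distribution.

\section{Description of the model}\label{sec:model}

Priority and ordinary customers arrive in independent Poisson streams with rates
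$\lambda_1,\lambda_2>0$. There is one server with unlimited waiting room and preemptive
priorities. Service times are exponential with the same rate for both classes. We choose
the unit of time so that \emph{this rate is $1$}.

Each service completion removes one item from the stock $Y(t)\in\{0,\dots,b\}$. While the
stock is below the base stock level $b$, items are delivered one at a time at rate
$\nu>0$. While it is zero, service is suspended and all arrivals are lost. Otherwise
priority customers are accepted, and an ordinary customer is accepted with probability
$p(t)$.

Let $A(t)$ and $D(t)$ count the admissions and departures in $(0,t]$, and let
$N(t)=N(0)+A(t)-D(t)$ be the total queue length. The initial state is fixed and arbitrary.
The law of $(N(t),Y(t))_{t\ge0}$ does not depend on the order of service.

\begin{definition}
An admission rule is \emph{stock-driven} if $p(t)$ is a measurable function of $t$, of
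$(Y(u):u<t)$, and of an auxiliary random element that is independent of all other sources
of randomness. The \emph{threshold rule} of \cite{OD}, with parameters $0<s<b$ and
$p\in[0,1]$, uses $p(t)=p$ if $Y(t-)\le s$ and $p(t)=1$ otherwise.
\end{definition}

\begin{definition}\label{def:perf}
The \emph{capacity loss} and the \emph{mean queue length} are
\[
\ell:=\limsup_{t\to\infty}\Big(1-\frac{ED(t)}{t}\Big),\qquad
L:=\liminf_{t\to\infty}\frac1t\int_0^tEN(u)\,du .
\]
We write $L^*(\eps)$ for the infimum of $L$ over all $b$ and all stock-driven rules with
$\ell\le\eps$.
\end{definition}

\noindent\textbf{A Markovian description} is available when $p(t)$ is a function $p(k)$ of
the current stock level $k$. Put $\lambda(k)=(\lambda_1+p(k)\lambda_2)\ind{k>0}$. Then
$(N(t),Y(t))$ jumps from $(n,k)$
\begin{equation}\label{eq:rates}
\begin{aligned}
&\text{to }(n+1,k)&&\text{at rate }\lambda(k),\\
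&\text{to }(n-1,k-1)&&\text{at rate }\ind{n>0,\,k>0},\\
&\text{to }(n,k+1)&&\text{at rate }\nu\,\ind{k<b}.
\end{aligned}
\end{equation}
If this process, or an extension of it by a finite memory, is ergodic, then
\[
\ell=P(N=0\text{ or }Y=0),\qquad L=EN .
\]

\noindent\textbf{Discussion of the modelling assumptions}

\textbf{(1)} A stock-driven rule sets a probability and does not learn which customers
actually enter. The threshold rule is of this kind, and so is a price or an offer posted
on the basis of stock records. A controller that also counted the admissions would know
the queue length.

\textbf{(2)} The main theorem assumes
\begin{equation}\label{eq:regime}
\lambda_1<1<\lambda_1+\lambda_2,\qquad \nu\ge1 .
\end{equation}
The first condition says that control is needed and that rejecting ordinary customers
suffices. The second is necessary for small losses, because $\ell\ge1-\nu$.

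\section{Congestion under stock-driven admission control}\label{sec:main}

The main result is the following.

\begin{thm}\label{thm:main}
Assume \eqref{eq:regime}. There are constants $C,\eps_0>0$, depending only on $\lambda_1$
and $\lambda_2$, such that for $0<\eps\le\eps_0$
\[
\frac1{25}\sqrt{\frac{\log(1/\eps)}{\eps}}\;\le\;L^*(\eps)\;\le\;
C\sqrt{\frac{\log(1/\eps)}{\eps}} .
\]
\end{thm}

It follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}(a) below.

\subsection{A lower bound for all rules}

The lower bound uses very little of the inventory model.

\begin{definition}
A \emph{departure-driven queue} is given by a random element $\xi$ and two measurable
functions $a(t)\ge0$ and $c(t)\in[0,1]$ of $t$, $\xi$ and $(D(u):u<t)$, with $a$ bounded.
Given $\xi$, the counting processes $A$ and $D$ have no common jumps, and their
intensities with respect to their joint history are
\[
a(t)\qquad\text{and}\qquad c(t)\,\ind{N(t-)>0}.
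\]
The quantities $\ell$ and $L$ are as in Definition~\ref{def:perf}.
\end{definition}

Every stock-driven rule yields such a queue. Let $\xi$ consist of the supplier's Poisson
clock and the auxiliary randomness. The stock history is then a function of $\xi$ and the
departure epochs, and we take $c(t)=\ind{Y(t-)>0}$ and
$a(t)=(\lambda_1+p(t)\lambda_2)c(t)$. The definition also covers general lead time
distributions, backordering, and any reorder policy based on the stock and the outstanding
orders.

\begin{thm}\label{thm:lower}
There is an absolute constant $\eps_1>0$ such that, for $0<\eps\le\eps_1$, every
departure-driven queue with $\ell\le\eps$ satisfies $L\ge\Phi(\eps)/25$.
\end{thm}

We compare the queue with a saturated version, in which the departures reveal nothing
about the fluctuations of the arrivals. Fix $t_1<t_2$, and condition on $\xi$ and on the
path up to time $t_1$. Let $\widetilde P$ be the law on $(t_1,t_2]$ under which the
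intensities are $a(t)$ and $c(t)$. Under $\widetilde P$ the process $N(t)$ may become
negative.

\begin{lem}\label{lem:sat}
\textup{(a)} On the interval $(t_1,t_2]$,
\[
\frac{dP}{d\widetilde P}=\ind{\min_{[t_1,t_2]}N\ge0}\,
\exp\Big(\int_{t_1}^{t_2}c(t)\ind{N(t)=0}\,dt\Big).
\]
\textup{(b)} Under $\widetilde P$, given all departure epochs in $(t_1,t_2]$, the arrivals
in this interval form a Poisson process with intensity function $a(\cdot)$.
\end{lem}

\begin{proof}
Let $\alpha_i$ and $d_j$ be the arrival and departure epochs in $(t_1,t_2]$. By the
likelihood formula for point processes \cite[Chapter VI]{Bre}, the density of
$\widetilde P$ with respect to two independent Poisson processes of rate $1$ is
\[
\Big[\prod_i a(\alpha_i)\,e^{\int_{t_1}^{t_2}(1-a(t))dt}\Big]\cdot
\Big[\prod_j c(d_j)\,e^{\int_{t_1}^{t_2}(1-c(t))dt}\Big].
\]
The density of $P$ is obtained by replacing $c(t)$ with $c(t)\ind{N(t-)>0}$. This gives
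(a). For fixed departure epochs, the first bracket is the density of a Poisson process
with intensity $a(\cdot)$, and the second does not involve the arrivals. This gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $T=\log(1/\eps)/(24\eps)$, so that $\Phi(\eps)=\sqrt{24T}$. We may assume
$L\le\sqrt T$. All $o(\cdot)$ terms refer to $\eps\to0$ and are bounded in terms of
$\eps$ alone.

\smallskip\noindent$\blacktriangleright$ \emph{A typical window.}
Let $\tau$ be uniform on $[0,t_0]$ and independent of the queue. For $0\le t\le2T$ write
$N_t$, $a_t$, $c_t$ for the values at time $\tau+t$, and $A_t$, $D_t$ for the numbers of
arrivals and departures in $(\tau,\tau+t]$. Let
\[
J=\int_0^{2T}\big(1-c_t\ind{N_t>0}\big)\,dt .
\]
Averaging over $\tau$ gives
\[
EJ\le\frac{2T}{t_0}\big(t_0+2T-ED(t_0+2T)\big),\qquad
EN_t\le\frac1{t_0}\int_0^{t_0+2T}EN(u)\,du .
\]
We can therefore choose $t_0$ such that
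\begin{equation}\label{eq:window}
EJ\le2T\eps+1,\qquad EN_t\le L+1\quad(0\le t\le2T).
\end{equation}

\smallskip\noindent$\blacktriangleright$ \emph{Both halves of the window carry enough
arrival intensity.}
Let $S_1=\int_0^Ta_t\,dt$ and $S_2=\int_T^{2T}a_t\,dt$. The martingale increment
\[
Z=(A_T-S_1)-\Big(D_T-\int_0^Tc_t\ind{N_t>0}\,dt\Big)
\]
satisfies $EZ^2=E[A_T+D_T]\le2T+L+1$, because $A_T\le D_T+N_T$ and $ED_T\le T$. From
$N_T\ge0$ we get $T-S_1\le N_0+J+|Z|$. By \eqref{eq:window} the right-hand side has mean
$o(T)$. The same argument applies to $[T,2T]$, so Markov's inequality yields
\begin{equation}\label{eq:S}
P(S_1<T/2)+P(S_2<T/2)=o(1).
\end{equation}

\smallskip\noindent$\blacktriangleright$ \emph{The queue is unlikely to empty in the
second half.}
Let $\mathcal E=\{\min_{[T,2T]}N_t=0,\ S_1\ge T/2\}$. Apply Lemma~\ref{lem:sat}, given
$\tau$, to the whole window. Under $\widetilde P$, condition on all departures in the
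window and on the arrivals in its second half. Then $\min_{[T,2T]}N_t$ equals $A_T$ plus
a constant, and $A_T$ is Poisson with mean $S_1$. A Poisson distribution with mean $S$
has no atom larger than $S^{-1/2}$. Hence $\widetilde P(\mathcal E)\le\sqrt{2/T}$.

The density in Lemma~\ref{lem:sat}(a) is at most $e^J$. With $x=\frac13\log(1/\eps)$ it
follows that
\begin{equation}\label{eq:hit}
P(\mathcal E)\le P(J>x)+e^x\widetilde P(\mathcal E)
\le\frac{2T\eps+1}{x}+\eps^{-1/3}\sqrt{2/T}=\frac14+o(1).
\end{equation}

\smallskip\noindent$\blacktriangleright$ \emph{A queue that does not empty must be long.}
Now apply Lemma~\ref{lem:sat} to the second half alone. On $\{\min_{[T,2T]}N_t>0\}$ the
density equals $1$. Under the saturated law, given the past up to $T$ and the departures,
$N_{2T}$ is a constant plus a Poisson variable with mean $S_2$. For $y\ge0$ this gives
\[
P\Big(N_{2T}\le y,\ \min_{[T,2T]}N_t>0,\ S_2\ge T/2\Big)\le y\sqrt{2/T},
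\]
since $N_{2T}$ has at most $y$ possible values on this event. Together with \eqref{eq:S}
and \eqref{eq:hit}, we obtain $P(N_{2T}>y)\ge\frac34-o(1)-y\sqrt{2/T}$. Integrating the
positive part over $y$ gives
\[
L+1\ge EN_{2T}\ge\Big(\frac9{32}-o(1)\Big)\sqrt{T/2}
=\Big(\frac{9}{32\sqrt{48}}-o(1)\Big)\Phi(\eps).
\]
The theorem follows because $9/(32\sqrt{48})>1/25$.
\end{proof}

\subsection{Ergodicity and stationary behaviour under a band rule}

We use three standard facts about an irreducible Markov process with bounded rates and
finitely many transitions out of each state.
\begin{itemize}
\item[(F1)] If $V\ge0$ and $\Q V\le-\eta<0$ outside a finite set, the process is ergodic
\cite[Proposition D.3]{KY}.
\item[(F2)] In equilibrium, $E[\Q f]=0$ whenever $E|f|<\infty$. For indicator functions
these are the cut equations, which equate the flows into and out of a set.
\item[(F3)] If the process is ergodic, $V,f,g\ge0$ and $\Q V\le-f+g$, then $Ef\le Eg$ in
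equilibrium (\cite[Theorem 14.3.7]{MT}, after uniformisation).
\end{itemize}

We first describe the rule in the absence of stock-outs. Assume
$\lambda_1<1<\lambda_1+\lambda_2$, and fix $\beta\in(1,2)$ so close to $1$ that
$\lambda_1<2/\beta-1$ and $2\beta-1\le\lambda_1+\lambda_2$. For a large integer $r$ put
\[
M=\beta^r,\qquad m=5r,\qquad\delta=5/M .
\]
The controller keeps a counter $K(t)\in\{0,\dots,m\}$. At level $k$ the counter moves up
by one at rate $v(k)$, and customers are admitted at total rate $a(k)$, where
\[
\begin{array}{c|cccc}
 &0\le k<2r&2r\le k<4r&4r\le k<m&k=m\\\hline
v(k)&\beta&1/\beta&\beta&0\\
a(k)&2\beta-1-\delta&2/\beta-1-\delta&2\beta-1-\delta&2\beta-1-\delta
\end{array}
\]
Each departure moves the counter from $k$ to $(k-1)^+$. We take $r$ so large that
$a(k)\in[\lambda_1,\lambda_1+\lambda_2]$ for all $k$ and $a(m)\ge\beta$. The rate $a(k)$
is then realised by the admission probability $(a(k)-\lambda_1)/\lambda_2$. We call
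$\{2r,\dots,4r-1\}$ the \emph{band}, and the irreducible Markov process $(N(t),K(t))$ the
\emph{counter system}.

The idea is as follows. While the server is busy, the counter stays near $2r$ and the
queue drifts down at a speed of order $1/M$. Once the queue is empty, departures in the
band are slower than the counter's clock. The counter crosses the band after an idle time
of order $r$. It then stays above the band for a time of order $M$, during which the queue
grows to order $M$. This backlog lasts for a time of order $M^2$.

\begin{prop}\label{prop:counter}
For all large $r$ the counter system is ergodic, and
\[
P(K=0)\le M^{-2},\qquad P(N=0)\le C_1rM^{-2},\qquad EN\le C_1M,
\]
where $C_1$ depends only on $\beta$.
\end{prop}

\begin{proof}
Constants in $O(\cdot)$ depend only on $\beta$. Let $U(n,k)=n-2k$. Since
$a(k)=2v(k)-1-\delta$ for $k<m$,
\begin{equation}\label{eq:U}
\Q U(n,k)=-\delta-\ind{n=0}-2\cdot\ind{n>0,\,k=0}+2\beta\,\ind{k=m}.
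\end{equation}
Define weights by $w(2r)=1$ and $w(k+1)=v(k)w(k)$ for $0\le k<m$. Then
$w(0)=w(4r)=M^{-2}$ and $w(m)=M^{-1}$.

\smallskip\noindent$\blacktriangleright$ \emph{Ergodicity.} Put
\[
\Gamma(k)=2\beta\,\frac{w(m)}{w(k)}\ind{k>2r},\qquad G(k)=\sum_{j=0}^k\Gamma(j).
\]
Summing two geometric series gives $G(m)=O(M)$. For $2r\le k<m$ we have
$v(k)\Gamma(k+1)=2\beta w(m)/w(k)$. Hence
\[
\Q G(n,k)=\frac{2\beta}{M}\ind{k=2r}-2\beta\,\ind{k=m}+\Gamma(k)\ind{n=0}.
\]
The function $V=U+G+2m$ satisfies $V(n,k)\ge n$. By \eqref{eq:U} and $\beta<2$,
\begin{equation}\label{eq:V}
\Q V(n,k)\le-\frac1M+\Gamma(k)\ind{n=0}.
\end{equation}
So the process is ergodic by (F1).

Let $\pi$ be its stationary distribution and $\theta(k)=P(K=k)$. The cut equation for
$\{K\ge k\}$ reads
\begin{equation}\label{eq:cutK}
\frac{\theta(k)}{w(k)}-\frac{\theta(k-1)}{w(k-1)}=\frac{\pi(0,k)}{w(k)},
\qquad1\le k\le m .
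\end{equation}
Thus $\theta/w$ is nondecreasing. In particular $\theta(0)\le M^{-2}$ and
$\theta(4r)\le\theta(m)/M$.

\smallskip\noindent$\blacktriangleright$ \emph{The idle probability.}
Summing the cut equations for the sets $\{N>n\}$, and for the sets $\{K>k\}$, shows that
$E[\Q U]=0$. By \eqref{eq:U},
\begin{equation}\label{eq:top}
2\beta\,\theta(m)\le\delta+P(N=0)+2M^{-2}.
\end{equation}
Next consider the bounded function $f=\min(U,0)$. For real $x,y$ we have
$\min(y,0)-\min(x,0)\le\ind{x\le0}(y-x)$. Also $n=0$ implies $U\le0$. Therefore
\[
\Q f\le\ind{U\le0}\,\Q U\le-\ind{n=0}+2\beta\,\ind{k=m,\,n\le2m},
\]
and (F2) gives
\begin{equation}\label{eq:idle1}
P(N=0)\le2\beta\,P(K=m,\,N\le2m).
\end{equation}

Let $\varphi(n)$ be the expected total time spent in $\{0,\dots,2m\}$ by an $M/M/1$ queue
with arrival rate $a(m)\ge\beta$ and service rate $1$, started at $n$. This queue leaves
any given state for ever at rate $a(m)(1-1/a(m))$. Hence
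$0\le\varphi\le(2m+1)/(\beta-1)$. The arrival rate equals $a(m)$ at all levels $k>4r$, so
the bounded function $g(n,k)=\varphi(n)\ind{k>4r}$ satisfies
\[
\Q g(n,k)\le-\ind{k>4r,\,n\le2m}+\beta\varphi(n)\ind{k=4r}.
\]
By (F2), $P(K>4r,\,N\le2m)=O(r\,\theta(4r))$. With \eqref{eq:idle1} this gives
$P(N=0)=O(r\,\theta(m)/M)$. Insert this into \eqref{eq:top}. Since $r/M\to0$, we obtain
for large $r$
\begin{equation}\label{eq:idle2}
\theta(m)=O(1/M),\qquad P(N=0)=O(rM^{-2}).
\end{equation}

\smallskip\noindent$\blacktriangleright$ \emph{The mean queue length.}
The jumps of $V$ out of $(n,k)$ have size $O(1+\Gamma(k))$, and $V(0,k)=O(M)$. So
\eqref{eq:V} implies
\[
\Q(V^2)(n,k)\le-\frac{2n}{M}+O\big(M\,\Gamma(k)\ind{n=0}+1+\Gamma(k)^2\big).
\]
Summing \eqref{eq:cutK} over $k>2r$ gives $E[\Gamma(K);N=0]\le2\beta\theta(m)$.
Monotonicity of $\theta/w$ gives $\theta(k)\Gamma(k)\le2\beta\theta(m)$, and hence
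$E[\Gamma(K)^2]\le2\beta\theta(m)G(m)$. By \eqref{eq:idle2}, the error term above has
stationary mean $O(1)$. Now (F3) yields $EN=O(M)$.
\end{proof}

The counter can be run from the stock records. If the replenishment rate may depend on
the stock level, an extension mentioned in \cite{OD}, the stock itself can serve as the
counter.

\begin{thm}\label{thm:upper}
Assume $\lambda_1<1<\lambda_1+\lambda_2$. There are $C,\eps_0>0$, depending only on
$\lambda_1,\lambda_2$, such that for $0<\eps\le\eps_0$ an ergodic system with
$\ell\le\eps$ and $L\le C\Phi(\eps)$ exists in each of the following settings.
\begin{itemize}
\item[\textup{(a)}] Any $\nu\ge1$ and any $b$ with $1+\nu+\dots+\nu^b\ge2/\eps$ are given.
The rule is stock-driven and has $O(\log(1/\eps))$ memory states.
\item[\textup{(b)}] The replenishment rate may be chosen as a function of the stock level,
with values in $\{\beta,1/\beta\}$. Here $b=O(\log(1/\eps))$, and the admission
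probability is a function of the current stock level.
\end{itemize}
\end{thm}

\begin{proof}
In (a), run the counter from the downward jumps of the stock and stop its clock during
stock-outs. The state $(N,K,Y)=(0,m,b)$ is accessible from every state, and we take its
communicating class as the state space.

In (b), take $b=m+1$ and $K=(Y-1)^+$. Let the replenishment rate be $\beta$ at level $0$
and $v(j-1)$ at level $j\ge1$.

In both cases ordinary customers are admitted with probability
$(a(K)-\lambda_1)/\lambda_2$ while $Y>0$. On functions of $(N,K)$, the generator of the
full system is $\ind{Y>0}$ times that of the counter system. By \eqref{eq:V}, the function
$V+\ind{Y=0}/(2M)$ has drift at most $-1/(2M)$ whenever $N>0$. So the full system is
ergodic. By (F2), the stationary law of $(N,K)$ given $Y>0$ is that of the counter system.

The replenishment rate at level $0$ is at least $1$. The cut equation for $\{N=n,Y=0\}$
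therefore gives $P(N=n,Y=0)\le P(N=n+1,Y=1)$. Hence $E[N;Y=0]\le E[N;Y>0]$, and
Proposition~\ref{prop:counter} yields
\[
L\le2C_1M,\qquad\ell\le P(Y=0)+C_1rM^{-2}.
\]

Put $C_2=\sqrt{2C_1/\log\beta}$, and let $r$ be the least integer with
$M\ge C_2\Phi(\eps)$. For small $\eps$ we have $r\le\log(1/\eps)/\log\beta$. Thus
$C_1rM^{-2}\le\eps/2$ and $L\le2\beta C_1C_2\Phi(\eps)$.

It remains to check that $P(Y=0)\le\eps/2$. In (a) the cut equations give
$\nu P(Y=j)\le P(Y=j+1)$ for $j<b$, so $P(Y=0)\le(1+\nu+\dots+\nu^b)^{-1}$. In (b) we have
$P(Y=0)\le P(Y=1)\le P(K=0\mid Y>0)\le M^{-2}$, which suffices for small $\eps$.
\end{proof}

\section{The case of threshold rules}\label{sec:thr}

We return to the process \eqref{eq:rates} under the threshold rule. Here $\lambda(k)$
equals $\lambda_-:=\lambda_1+p\lambda_2$ for $1\le k\le s$ and
$\lambda_+:=\lambda_1+\lambda_2$ for $k>s$. In the next theorem all parameters may depend
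on $\eps$.

\begin{thm}\label{thm:thr}
Let $\lambda_1,\lambda_2,\nu,b,s,p$ be arbitrary. If the system under the threshold rule
is ergodic and $\ell\le\eps\le1/20$, then $L\ge1/(20\eps)$.
\end{thm}

We prepare the proof with two lemmas. They hold for every ergodic process \eqref{eq:rates}
in which $\lambda(\cdot)$ is nondecreasing. Let $\pi$ be its stationary distribution, and
put $\theta(k)=P(Y=k)$, $F_n(k)=P(N\ge n,Y=k)$ and
\[
H_n(k)=F_{n+1}(k+1)-\nu F_n(k)\quad(0\le k<b),\qquad H_n(b)=0 .
\]
The cut equation for $\{Y>k\}$ says that $H_0(k)=0$. This is the inventory balance
relation stated in \cite{OD}. For $n\ge1$ it becomes an inequality.

\begin{lem}\label{lem:H}
We have $H_n(k)\ge0$ for all $n\ge0$ and $0\le k\le b$. Moreover,
\begin{equation}\label{eq:harnack}
\lambda(k+1)\,\pi(0,k+1)\le\nu\,\pi(0,k),\qquad0\le k<b .
\end{equation}
\end{lem}

\begin{proof}
The cut equation for $\{N>n,Y>k\}$ is
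\[
H_{n+1}(k)=\sum_{j>k}\big[\lambda(j)\pi(n,j)-\pi(n+1,j)\big].
\]
For $k=0$ the sum vanishes, by the cut equation for $\{N>n\}$. So $H_n(k)=0$ if $n=0$,
$k=0$ or $k=b$. Taking differences in $k$ and in $n$ gives
\begin{align}
H_{n+1}(k-1)-H_{n+1}(k)&=\lambda(k)\pi(n,k)-\pi(n+1,k),&&1\le k\le b,\label{eq:d1}\\
H_n(k)-H_{n+1}(k)&=\pi(n+1,k+1)-\nu\pi(n,k),&&0\le k<b,\label{eq:d2}\\
H_n(k)-H_{n+1}(k+1)&=\lambda(k+1)\pi(n,k+1)-\nu\pi(n,k),&&0\le k<b.\label{eq:d3}
\end{align}
The last line is the sum of \eqref{eq:d2} and of \eqref{eq:d1} at $k+1$.

For $1\le k<b$, add $\nu$ times \eqref{eq:d1} to $\lambda(k+1)$ times \eqref{eq:d2}, and
subtract \eqref{eq:d3} at $n+1$. The result is
\begin{multline*}
\nu H_{n+1}(k-1)+\lambda(k+1)H_n(k)+H_{n+2}(k+1)-\big(\nu+\lambda(k+1)+1\big)H_{n+1}(k)\\
=-\nu\big(\lambda(k+1)-\lambda(k)\big)\pi(n,k)\le0 .
\end{multline*}
Suppose that $H$ takes a negative value. Since $H_n(k)\to0$ as $n\to\infty$, it attains a
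negative minimum at some point $(n+1,k)$ with $1\le k<b$. The last inequality forces the
same value at $(n+1,k-1)$. Repeating this step contradicts $H_{n+1}(0)=0$.

Finally, \eqref{eq:harnack} follows from \eqref{eq:d3} with $n=0$.
\end{proof}

Let $h(n,k)$ be the expected time spent with positive stock until the queue is first
empty, starting from $(n,k)$. Put $B(k)=h(1,k)$ for $k\ge1$ and $B(0)=0$.

\begin{lem}\label{lem:B}
The function $B$ is nondecreasing. If $EN<\infty$, then
\[
E[B(Y);N=0]=P(Y>0),\qquad E[\lambda(Y)B(Y)]=E[N;Y>0].
\]
\end{lem}

\begin{proof}
Delete the stock-out periods. A departure then maps the stock $k$ to $\max(k-1,1)$, and a
ring of the supplier's clock maps it to $\min(k+1,b)$. Start two copies from $(1,k)$ and
$(1,k+1)$, $k\ge1$, with common clocks and with arrivals obtained by common thinning. Both
maps and $\lambda(\cdot)$ are monotone. So the second copy has at least as much stock and
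at least as many customers until the first is empty. Hence $B(k)\le B(k+1)$.

By ergodicity $h$ is finite. The rates do not depend on $n\ge1$, so
$h(n,k)\le n\max_jh(1,j)$. Also $h(0,\cdot)=0$, and $\Q h(n,k)=-\ind{k>0}$ for $n\ge1$. It
follows that
\begin{align*}
f(n,k)&=h(n+1,k)&&\text{has}&\Q f&=-\ind{k>0}+B(k)\ind{n=0},\\
f_j(n,k)&=h((n-j)^+,k)&&\text{has}&\Q f_j&=-\ind{n>j,\,k>0}+\lambda(k)B(k)\ind{n=j}.
\end{align*}
Apply (F2) to these functions, and sum the second identity over $j\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thr}]
We may assume $EN<\infty$, and we show that $EN\ge1/(20\ell)$. Recall that
$\ell=P(N=0\text{ or }Y=0)$. Equating the admission and departure rates gives
$E\lambda(Y)=1-\ell$.

In the first two cases below we find a function $\omega$ with values in $[0,1]$ such that
\begin{equation}\label{eq:omega}
W:=E\,\omega(Y)\ge0.35\qquad\text{and}\qquad E[\omega(Y);N=n]\le\ell\quad(n\ge0).
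\end{equation}
This suffices, because then $P(N\ge n)\ge W-n\ell$ and
\[
EN\ge\sum_{n\ge1}(W-n\ell)^+\ge\frac{W(W-\ell)}{2\ell}\ge\frac1{20\ell}.
\]

\smallskip\noindent$\blacktriangleright$ \emph{Case 1: $\nu\le1$.}
The inequality $H_n(k)\ge H_0(k)$ says that
\[
P(1\le N\le n,\,Y=k+1)\le\nu P(N\le n-1,\,Y=k).
\]
Summing over $0\le k<b$ gives $P(N\le n)\le\ell+P(N\le n-1)$. So \eqref{eq:omega} holds
with $\omega\equiv1$.

\smallskip\noindent$\blacktriangleright$ \emph{Case 2: $\nu>1$ and $P(Y>s)<1/4$.}
Put
\[
\bar\lambda=\frac{\sum_{j=1}^b\lambda(j)\nu^j}{\sum_{j=1}^b\nu^j},\qquad
\gamma(k)=\sum_{j=k}^b\big(\lambda(j)-\bar\lambda\big)\nu^{j-k}\quad(1\le k\le b+1).
\]
Then $\gamma(1)=\gamma(b+1)=0$ and $\gamma(k)-\nu\gamma(k+1)=\lambda(k)-\bar\lambda$.
Explicitly,
\[
\gamma(k)=(\bar\lambda-\lambda_-)\sum_{i=1}^{k-1}\nu^{-i}\quad(k\le s+1),\qquad
\gamma(k)=(\lambda_+-\bar\lambda)\sum_{i=0}^{b-k}\nu^{i}\quad(k\ge s+1).
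\]
So $\gamma$ is nonnegative, concave on $\{1,\dots,s+1\}$, and largest at $s+1$.

The cut equations for the queue length give
$\sum_k\lambda(k)F_n(k)=\sum_{k\ge1}F_{n+1}(k)$. Therefore
\[
\sum_{k=1}^{b-1}\gamma(k+1)H_n(k)
=(1-\bar\lambda)P(N\ge n,Y>0)-\sum_{k=1}^b\big(1+\gamma(k)\big)\pi(n,k).
\]
The left-hand side vanishes for $n=0$, which shows that $\bar\lambda<1$. By
Lemma~\ref{lem:H} it is nonnegative for all $n$. Hence
\[
\sum_{k=1}^b\big(1+\gamma(k)\big)\pi(n,k)\le(1-\bar\lambda)P(Y>0)
=\sum_{k=1}^b\big(1+\gamma(k)\big)\pi(0,k)\le\big(1+\gamma(s+1)\big)\ell .
\]

Let $\omega(k)=(k-1)/s$ for $1\le k\le s+1$, and $\omega(k)=0$ otherwise. By concavity,
$\omega(k)(1+\gamma(s+1))\le1+\gamma(k)$ for $k\ge1$. This gives the second part of
\eqref{eq:omega}. Since $\theta(k+1)\ge F_1(k+1)=\nu\theta(k)$, the function $\theta$ is
nondecreasing. Chebyshev's sum inequality gives
\[
W\ge\tfrac12P(1\le Y\le s+1)\ge\tfrac12\big(\tfrac34-\ell\big)\ge0.35 .
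\]

\smallskip\noindent$\blacktriangleright$ \emph{Case 3: $P(Y>s)\ge1/4$.}
Let $x(k)=P(N=0\mid Y=k)$. The identity $H_0(k)=0$ reads
$\nu\theta(k)=(1-x(k+1))\theta(k+1)$. So \eqref{eq:harnack} becomes
\[
\lambda_+\,x(k+1)\le\big(1-x(k+1)\big)\,x(k),\qquad s\le k<b .
\]
As $\lambda_+\ge E\lambda(Y)=1-\ell$, the inequality $x(k+1)>\ell$ implies
$x(k+1)\le x(k)$. Thus $\max(x(k),\ell)$ is nonincreasing for $k\ge s$. For $s<j\le b$ we
obtain
\[
P(N=0\mid Y\ge j)\le E\big[\max(x(Y),\ell)\,\big|\,Y>s\big]
\le\ell+\frac{\ell}{P(Y>s)}\le5\ell .
\]
For $1\le j\le s$ the same bound holds because $P(Y\ge j)\ge1/4$.

By Lemma~\ref{lem:B}, $B$ is a nonnegative combination of the functions $\ind{k\ge j}$,
$1\le j\le b$. Consequently
\[
1-\ell\le P(Y>0)=E[B(Y);N=0]\le5\ell\,EB(Y).
\]
Both $\lambda(\cdot)$ and $B$ are nondecreasing, so
\[
EN\ge E[\lambda(Y)B(Y)]\ge E\lambda(Y)\cdot EB(Y)\ge\frac{(1-\ell)^2}{5\ell}
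\ge\frac1{20\ell}.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:concl}

Under condition \eqref{eq:regime}, the least mean queue length that stock-driven admission
control can achieve at capacity loss $\eps$ has order $\sqrt{\eps^{-1}\log\eps^{-1}}$. The
square root comes from the unobserved fluctuations of the admissions. The logarithm is the
idle time needed to recognise an empty queue. The one-threshold rule cannot improve on the
order $1/\eps$ of a constant admission probability.

Two questions remain open. We have not determined whether $L^*(\eps)/\Phi(\eps)$
converges. Also, Theorem~\ref{thm:thr} is proved for one threshold and a constant
replenishment rate, and we do not know whether it extends to every admission probability
that is nondecreasing in the stock level.

\begin{thebibliography}{SSD+06}

\bibitem[AV96]{AV} V.~Anantharam and S.~Verd\'u. Bits through queues.
\emph{IEEE Transactions on Information Theory}, 42(1):4--18, 1996.

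\bibitem[BG02]{BG} R.A.~Berry and R.G.~Gallager. Communication over fading channels with
delay constraints. \emph{IEEE Transactions on Information Theory}, 48(5):1135--1149, 2002.

\bibitem[Br\'e81]{Bre} P.~Br\'emaud. \emph{Point Processes and Queues: Martingale
Dynamics}. Springer, New York, 1981.

\bibitem[Bur56]{Bur} P.J.~Burke. The output of a queuing system.
\emph{Operations Research}, 4(6):699--704, 1956.

\bibitem[Ha97]{Ha} A.Y.~Ha. Inventory rationing in a make-to-stock production system with
several demand classes and lost sales. \emph{Management Science}, 43(8):1093--1103, 1997.

\bibitem[HR26]{HR} R.~Hassin and L.~Ravner. Using memory to control admission to
unobservable queues. arXiv:2606.02464, 2026.

\bibitem[KD15]{KD} R.~Krenzler and H.~Daduna. Loss systems in a random environment: steady
state analysis. \emph{Queueing Systems}, 80:127--153, 2015.

\bibitem[KK95]{KK} J.~Kuri and A.~Kumar. Optimal control of arrivals to queues with delayed
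queue length information. \emph{IEEE Transactions on Automatic Control}, 40(8):1444--1450,
1995.

\bibitem[KSN21]{KSN} A.~Krishnamoorthy, D.~Shajin, and V.C.~Narayanan. Inventory with
positive service time: a survey. In \emph{Queueing Theory 2}, pages 201--237. Wiley,
London, 2021.

\bibitem[KY14]{KY} F.P.~Kelly and E.~Yudovina. \emph{Stochastic Networks}. Cambridge
University Press, 2014.

\bibitem[Les06]{Les} L.~Leskel\"a. Stabilization of an overloaded queueing network using
measurement-based admission control. \emph{Journal of Applied Probability},
43(1):231--244, 2006.

\bibitem[LFW14]{LFW} M.~Liu, M.~Feng, and C.Y.~Wong. Flexible service policies for a Markov
inventory system with two demand classes. \emph{International Journal of Production
Economics}, 151:180--185, 2014.

\bibitem[LR03]{LiR} K.Y.~Lin and S.M.~Ross. Admission control with incomplete information
of a queueing system. \emph{Operations Research}, 51(4):645--654, 2003.

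\bibitem[LR07]{LeR} L.~Leskel\"a and J.~Resing. A tandem queueing network with feedback
admission control. In \emph{NET-COOP 2007}, LNCS 4465, pages 129--137. Springer, 2007.

\bibitem[MT93]{MT} S.P.~Meyn and R.L.~Tweedie. \emph{Markov Chains and Stochastic
Stability}. Springer, London, 1993.

\bibitem[OD22]{OD} S.~Otten and H.~Daduna. Stability of queueing-inventory systems with
different priorities. arXiv:2209.08957, 2022.

\bibitem[Pag54]{Pag} E.S.~Page. Continuous inspection schemes. \emph{Biometrika},
41:100--115, 1954.

\bibitem[QV26]{QV} T.~Qu and S.M.~Varma. Efficiency-reward trade-off in queues with dynamic
arrivals. arXiv:2602.00351, 2026.

\bibitem[Rol81]{Rol} T.~Rolski. Queues with non-stationary input stream: Ross's conjecture.
\emph{Advances in Applied Probability}, 13(3):603--618, 1981.

\bibitem[SSD+06]{SSD} M.~Schwarz, C.~Sauer, H.~Daduna, R.~Kulik, and R.~Szekli. $M/M/1$
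queueing systems with inventory. \emph{Queueing Systems}, 54:55--78, 2006.

\bibitem[SSX14]{SSX} J.~Spencer, M.~Sudan, and K.~Xu. Queuing with future information.
\emph{The Annals of Applied Probability}, 24(5):2091--2142, 2014.

\bibitem[SV06]{SV} R.~Sundaresan and S.~Verd\'u. Capacity of queues via point-process
channels. \emph{IEEE Transactions on Information Theory}, 52(6):2697--2709, 2006.

\end{thebibliography}
\end{document}
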